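# Maximizing global influence from local observations: one bit suffices, or no bounded observation does

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly selects a node of a sparse random graph and earns the size of its component, but sees only a small neighborhood of the node. Lugosi, Neu and Olkhovskaya found models in which the expected degree identifies the most influential node, and asked for a characterization of such models. We give a necessary and sufficient linear-algebraic condition for a stochastic block model, directed or not, to have this property for all community sizes. We also list all positive bounded symmetric kernels on which degree and influence always induce the same ranking. Wider neighborhoods add no further model: where the degree fails, so does every local statistic of any radius. When community sizes fluctuate between rounds, this yields a dichotomy. Either one bit per round gives regret $O(\sqrt T)$, or every learner with bounded local observations has linear regret. In the second case, exploring $(\log T)^{\Theta(1)}$ nodes per round is necessary and sufficient in the supercritical regime.

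## 1. Introduction

Choosing the node from which information spreads furthest is a basic problem in the study of networks (Kempe, Kleinberg and Tardos, 2003). In its online version the network is unknown, and much of the literature lets the learner follow each cascade to its end (Wen et al., 2017; Wang and Chen, 2017). Lugosi, Neu and Olkhovskaya (2019, 2021) studied what can be learned from the first few steps alone.

Their results are of two kinds. For general inhomogeneous random graphs, they approximate influence by exploring a number of nodes that grows with the horizon or with the size of the graph. For certain special models, the degree of the selected node is enough, because the largest expected degree belongs to the most influential node. These include Chung–Lu graphs and block models with a common probability of connection between different communities. In both, the equivalence holds whatever the number of nodes of each type.

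The discussion section of their first paper (arXiv:1805.11022) poses the problem of characterizing the models in which maximizing local and global influence are equivalent. It also suggests that somewhat wider neighborhoods should extend the method.

We solve the characterization problem for equivalence at all community sizes, and show that the same condition decides whether bounded observations suffice for learning.

- The degree always identifies the best node if and only if the affinity matrix satisfies an explicit condition, which we call *flatness*. If it fails, no other local statistic works either (Theorem 1).
- The symmetric kernels on which the degree ranks all nodes correctly are assembled from the two known examples and one new family (Theorem 2).
- Let the community sizes vary between rounds while the best seed stays the same. A flat model can be learned from one bit per round. Any other model cannot be learned from bounded local observations, even if the affinity matrix is known and node types are visible (Theorems 3 and 4).

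The negative results come from a property of the giant component. The supercritical community sizes at which two types are equally influential form a hypersurface. We prove that either this hypersurface lies in a hyperplane, or no nonzero entire function vanishes on any piece of it. Expectations of local statistics are entire functions, so in the second case they cannot trace the boundary between the two decisions.

Sections 1.1 and 1.2 describe the model. Section 2 contains the characterization and Section 3 the regret bounds. Section 4 discusses earlier work and limitations. The proofs are in Sections 5–9.

### 1.1 Problem setup

There are $S$ types of agents and an $S\times S$ matrix $K$ with positive entries. We write $K_k$ for its rows, and $a$ and $b$ for its smallest and largest entries. A *population* is a vector $\alpha\in(0,\infty)^S$.

The graph $G(n,\alpha,K)$ has $\lceil\alpha_kn\rceil$ nodes of type $k$. Nodes of types $k$ and $l$ are joined independently with probability $K_{kl}/n$. We do not normalize $\alpha$, so scaling it changes the strength of transmission. If $K$ is not symmetric, edges are directed, and "neighbor" and "component" mean out-neighbor and reachable set. Let $c_v(\alpha)$ be the expected size of the component of node $v$.

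The learner has a set $V_0$ of $N\ge2$ candidate seeds, which are present in every round. Let $J$ be the set of their types. We assume that the rows $K_j$, $j\in J$, are distinct. The environment fixes populations $\alpha_1,\dots,\alpha_T$ in advance. In round $t$:

1. the learner selects $A_t\in V_0$;
2. a graph $G_t\sim G(n,\alpha_t,K)$ is drawn independently of the past;
3. the learner receives local feedback about $A_t$ in $G_t$;
4. the learner earns the size of the component of $A_t$, which is not revealed.

We use the relative regret in a large network,
$$R_T=\limsup_{n\to\infty}\ \mathbb E\sum_{t=1}^T\Big(1-\frac{c_{A_t}(\alpha_t)}{\max_{v\in V_0}c_v(\alpha_t)}\Big).$$
The normalization puts the subcritical and supercritical regimes on one scale. A sequence of populations is *consistent* if a single type is most influential in $J$ in every round, in the limiting sense of Section 1.2. Constant sequences are consistent. They give the model of Lugosi, Neu and Olkhovskaya, who take $V_0$ to be a random subsample of the nodes.

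We consider two forms of feedback.

- A *bounded observation* is a fixed, possibly randomized, function with finitely many values of the radius-$r$ neighborhood of $A_t$. The radius is arbitrary but fixed, and the function may use the types of all nodes in the neighborhood.
- In the *probe model*, the learner makes $L$ adaptive probes per round, starting from $A_t$. A probe is addressed to a discovered node. It returns a uniformly random undiscovered neighbor together with its type, or reports that there is none.

### 1.2 Inhomogeneous random graphs

A population is *subcritical* or *supercritical* according as the spectral radius of $K\operatorname{diag}(\alpha)$ is below or above one. As in the earlier work, exactly critical populations are excluded throughout. Products and functions of vectors are taken coordinatewise.

The vector of expected degrees is $d=K\alpha$. The *influence profile* $\varphi$ is the unique positive solution of
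$$\varphi=g(y),\qquad y=Km,\qquad m=\alpha\varphi, \tag{1}$$
where $g(y)=1+y$ in the subcritical case and $g(y)=1-e^{-y}$ in the supercritical case.

Consider the branching process in which an individual of type $k$ has $\mathrm{Poisson}(K_{kl}\alpha_l)$ children of type $l$. Let $\mathcal T_r$ be its typed family tree up to depth $r$. The radius-$r$ neighborhood of a node $v$ of type $k$ converges in total variation to $\mathcal T_r$ started from $k$.

In the subcritical case $\varphi_k$ is the mean total progeny, and $c_v\to\varphi_k$: path counting gives the upper bound and local convergence the lower bound. In the supercritical case $\varphi_k$ is the survival probability, and $c_v/n\to\zeta\varphi_k$ for a constant $\zeta>0$ that does not depend on $k$. See Bollobás, Janson and Riordan (2007, Sections 3 and 9), and Scalia-Tomba (1986) for directed edges. In both regimes, therefore, ratios of rewards converge to ratios of coordinates of $\varphi$. A type is *most influential* in $J$ if it maximizes $\varphi$ over $J$.

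These definitions extend to a measurable symmetric kernel $\kappa:X\times X\to(0,b]$ on any measurable space with measurable points. A population is then a finite nonzero measure $\mu$, the rows are the functions $\kappa_x=\kappa(x,\cdot)$, and $d_x=\int\kappa_x\,d\mu$. In (1) we read $y_x=\int\kappa_x\,dm$ and $dm=\varphi\,d\mu$. We put $a=\inf\kappa\ge0$.

## 2. Degree observations

### 2.1 Stochastic block models

**Definition.** Let $i,j$ be types and $u=K_i-K_j$. The pair $(i,j)$ is *flat* if
$$K_k-K_l\ \text{ is a scalar multiple of }u\quad\text{whenever}\quad u_k>0>u_l .$$
Two types $i,j\in J$ are *adjacent* if the segment from $K_i$ to $K_j$ is an edge of the polyhedron
$$\mathcal P=\operatorname{conv}\{K_j:j\in J\}-[0,\infty)^S .$$
The model $(K,J)$ is *flat* if every adjacent pair is flat.

Call two rows *comparable* if one is at least the other in every coordinate. Such a pair is trivially flat. Adjacency can be decided by linear programming, so flatness of a model is easy to test.

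A *local score* is a family of functions $F_k(\alpha)=\mathbb E_{k,\alpha}f(\mathcal T_r)$, where $r$ is fixed and $|f(\mathfrak t)|\le C^{|\mathfrak t|}$ for some constant $C$. Examples are the expectations of the degree, the number of nodes within distance $r$, the censored component size, and the collective influence of Morone and Makse (2015). The function $f$ may use node types and may be tailored to $K$.

**Theorem 1.** *The following are equivalent.*

*(a) The model $(K,J)$ is flat.*

*(b) For every population, the types of largest expected degree in $J$ are exactly the most influential ones.*

*(c) There is a local score such that, for every supercritical population, each of its maximizers over $J$ is most influential.*

Thus the degree is exact on every model on which any local score is exact. Two special cases show how restrictive the condition is.

**Corollary 1.**

*(i) Let $K$ be symmetric with $K_{kk}>K_{kl}$ for all $k\ne l$, and let $J$ contain all types. The model is flat if and only if all off-diagonal entries of $K$ are equal.*

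*(ii) Let $S\ge3$, let $K$ be invertible, and suppose that no column of $K$ has two equal entries. The model is flat if and only if one row indexed by $J$ dominates all the others indexed by $J$.*

Lugosi, Neu and Olkhovskaya (2021) introduced equal off-diagonal entries as a simplification, their Assumption 1. By part (i), it is necessary among assortative models. Their Assumption 2, on the diagonal, can be dropped: with equal off-diagonal entries, $K_i-K_j$ is supported on $\{i,j\}$, so every pair is flat.

### 2.2 General kernels

For the degree to work with every set of candidate seeds, it must rank all types correctly. This property can be described completely. We merge types with identical rows and define flat pairs as above.

**Theorem 2.** *Let $\kappa$ be a positive bounded symmetric kernel with distinct rows. The following are equivalent.*

*(a) For every population and all $x,x'$, the differences $\varphi_x-\varphi_{x'}$ and $d_x-d_{x'}$ have the same sign.*

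*(b) Every pair of types is flat.*

*(c) There is a partition of $X$ into classes with the following properties. Rows from different classes are comparable. Rows from the same class $B$ agree outside $B$. On each $B\times B$, either*
$$\kappa(x,x')=c\ \text{ for all }x\ne x',\qquad\text{or}\qquad\kappa(x,x')=c\pm w(x)w(x'),$$
*where the constant $c$, the sign and the real function $w$ depend on $B$.*

*If these conditions fail, some restriction of $\kappa$ to at most five types, with two seed types, is a model that is not flat.*

Chung–Lu kernels have only singleton classes. The block models of the earlier work are a single class of the first kind. Classes of the second kind with $w$ taking both signs are new. They describe polarized communities, in which $w(x)$ is the direction and strength of an opinion.

## 3. Observations of larger neighborhoods

Both of our upper bounds use Exp3 (Auer et al., 2002) with the indicator feedback of Lugosi, Neu and Olkhovskaya (2021).

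> **Algorithm 1: Local Exp3$(V_0,h)$.**
> **Initialization:** Give each seed weight one, and set $\eta=\sqrt{2\log N/(NT)}$.
> **For** $t=1,\dots,T$, **repeat**
> 1. Draw $A_t$ from the distribution $\pi_t$ proportional to the weights.
> 2. Observe $X_t=1$ if the component of $A_t$ has more than $h$ nodes, and $X_t=0$ otherwise.
> 3. Multiply the weight of $A_t$ by $\exp\big(-\eta(1-X_t)/\pi_t(A_t)\big)$.

The feedback takes at most $2h$ probes. For $h=1$ it takes one probe, and says only whether the seed has a neighbor.

**Theorem 3 (Dichotomy).**

*(i) Suppose that $(K,J)$ is flat. On every consistent sequence in which the seeds have expected degree at most $d_{\max}$, Local Exp3$(V_0,1)$ satisfies*
$$R_T\le (b/a)^2e^{d_{\max}}\sqrt{2NT\log N}.$$

*(ii) Suppose that $(K,J)$ is not flat. There is a supercritical population $\alpha^0$ with the following property. For every neighborhood $\mathcal N$ of $\alpha^0$ and every bounded observation, there is $\delta>0$ such that, for every $T$, every learner has*
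$$R_T\ge\delta T$$
*on some consistent sequence in $\mathcal N$.*

In part (i) the learner knows neither $K$ nor the regime, and the sequence may move between regimes. In part (ii) the learner may know $K$, $\mathcal N$ and the types of the seeds. The hard sequences are drawn independently from a finitely supported law, so the graphs $G_t$ are still independent and identically distributed.

The next theorem says how fast the observations must grow to overcome part (ii).

**Theorem 4.**

*(i) Suppose that $(K,J)$ is not flat, and let $\mathcal N$ be a neighborhood of $\alpha^0$. There is $C=C(K,J,\mathcal N)$ such that, for all $T$ and $L\ge2$, every learner making $L$ probes per round has*
$$R_T\ge T\exp(-L^C)$$
*on some consistent sequence in $\mathcal N$. In particular, regret $T^{1-\epsilon}$ requires $L\ge(\epsilon\log T)^{1/C}$.*

*(ii) For any $(K,J)$, consider a consistent supercritical sequence in which all survival probabilities are at least $\rho_0$. With $h=\lceil2\log T/\log(1+\rho_0^2/4)\rceil$, Local Exp3$(V_0,h)$ satisfies*
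$$R_T\le\big(\sqrt{2NT\log N}+1\big)/\rho_0 .$$

For degree feedback there is an obstruction even without fluctuations.

**Proposition 1.** *If $(K,J)$ is not flat, there are a population $\alpha$ and a Chung–Lu matrix $K'$ such that no single learner observing only degrees has $R_T=o(T)$ on both $G(n,\alpha,K)$ and $G(n,\alpha,K')$.*

## 4. Discussion

**Previous work.** The closest results are those of Lugosi, Neu and Olkhovskaya (2019, 2021). They proved the equivalence of degree and influence for the two families mentioned above, and noted that it can fail in other block models. Tian and Lambiotte (2021) proved agreement between expected degree and Katz centrality in two-block models. For deterministic graphs, Schoch, Valente and Brandes (2017) showed that nested neighborhoods make the standard centralities agree, which is the analogue of comparable rows. We know of no earlier necessary and sufficient condition, and of no earlier impossibility result covering all local statistics.

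Alimohammadi, Borgs and Saberi (2022) and van der Hofstad (2021) give conditions under which growing neighborhoods approximate the giant component. Theorem 4(i) limits how slowly the observations can grow when the aim is low regret. Theorem 4(ii) is a routine variant of the supercritical analysis of Lugosi, Neu and Olkhovskaya (2021), included for comparison.

Two ideas in our proofs are classical. Indistinguishable mixtures are the standard source of linear regret in partial monitoring (Piccolboni and Schindelhauer, 2001). The curve (4) below expresses the duality between a supercritical graph and the subcritical graph left after its giant component is removed (Bollobás, Janson and Riordan, 2007).

**Tightness of the regret bounds.** Theorem 4 places the required number of probes between $(\log T)^{1/C}$ and $\log T$. We have not determined the exponent. The factor $e^{d_{\max}}$ in Theorem 3 comes from the particular bit used. With reward $\min(\text{degree},M)/M$ and $M=\lceil2d_{\max}\rceil$, the mean reward has derivative at least $1/(2M)$ in the expected degree, and the same proof replaces the factor by $2M$.

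**Scope.** All regret bounds take $n\to\infty$ at fixed $T$. The lower bounds of Theorems 3 and 4 use fluctuating populations, although the fluctuations may be arbitrarily small. If the population is constant, a learner who knows $K$ and sees types can simply estimate it. For infinitely many types we characterize the full ranking, but not the maximizer alone. We do not treat kernels with zeros or unbounded kernels, and in particular we do not treat Kronecker graphs.

## 5. Multi-type branching processes

**Lemma 1.** *Every local score extends to an entire function of $\alpha\in\mathbb C^S$.*

*Proof.* Let $k(v)$ be the type of $v$, and let $\mathbf 1$ be the all-ones population. The likelihood ratio of Poisson variables gives
$$\mathbb P_{k,\alpha}[\mathcal T_r=\mathfrak t]=\mathbb P_{k,\mathbf 1}[\mathcal T_r=\mathfrak t]\prod_{v\ne\text{root}}\alpha_{k(v)}\prod_{\operatorname{depth}(v)<r}e^{-K_{k(v)}\cdot(\alpha-\mathbf 1)} .$$
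On a bounded subset of $\mathbb C^S$, the two products have modulus at most $z^{|\mathfrak t|}$ for some $z$. Poisson generating functions are finite everywhere, so induction on $r$ gives $\mathbb E_{k,\mathbf 1}z^{|\mathcal T_r|}<\infty$ for all $z>0$. The series defining the score therefore converges locally uniformly. ∎

It is convenient to parametrize supercritical populations by the vector $m$ in (1). Define
$$\Psi(m)=\frac{m}{1-e^{-Km}},\qquad m\in(0,\infty)^S .$$

**Lemma 2.** *The map $\Psi$ is a bijection onto the supercritical populations. Its inverse is the map $\alpha\mapsto m(\alpha)$ given by (1), and both maps are real analytic.*

*Proof.* Given $m$, put $y=Km$, $\rho=1-e^{-y}$ and $\alpha=\Psi(m)$. Then $K(\alpha\rho)=y>\rho$, so $\alpha$ is supercritical. Since $\rho$ solves (1), we have $m=m(\alpha)$. Conversely, (1) gives $\Psi(m(\alpha))=\alpha$.

The Jacobian of $\Psi$ is $\operatorname{diag}(1/\rho)(I-M)$, where $M=\operatorname{diag}(\alpha e^{-y})K$. Since $Mm=\alpha ye^{-y}<\alpha\rho=m$, the positive matrix $M$ has spectral radius below one. The Jacobian is thus invertible, and the analytic inverse function theorem applies. ∎

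In both regimes $g$ is strictly increasing and $1$-Lipschitz, and $g(y)/y$ is decreasing. In particular,
$$y_k\ge y_l\quad\Longrightarrow\quad 1\le\varphi_k/\varphi_l\le y_k/y_l . \tag{2}$$

## 6. Proofs of Theorems 1 and 3: flat models

We prove the first lemma for general kernels. The proof does not use symmetry, so it also covers every matrix $K$.

**Lemma 3.** *If $(i,j)$ is flat, then $y_i-y_j$ and $d_i-d_j$ have the same sign, and*
$$(a/b)\,|y_i-y_j|\le\|\varphi\|_\infty\,|d_i-d_j| .$$

*Proof.* Let $u=\kappa_i-\kappa_j$, and put
$$p=\int u^+dm,\qquad q=\int u^-dm,\qquad s=p-q=y_i-y_j .$$
Exchanging $i$ and $j$ if necessary, assume $s\ge0$. We have $d_i-d_j=\int(u/\varphi)\,dm$, so the claim is immediate if $q=0$.

Otherwise $p\ge q>0$, and $d_i-d_j$ is the mean of
$$\Delta(k,l)=p/\varphi_k-q/\varphi_l$$
when $k$ has law $u^+dm/p$ and $l$ has law $u^-dm/q$. For such $k$ and $l$, flatness gives $\kappa_k-\kappa_l=\tau u$ for some $\tau=\tau(k,l)$. Hence $y_k-y_l=\tau s$.

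If $s=0$, then $\varphi_k=\varphi_l$ and $\Delta=0$. If $s>0$ and $\tau\le0$, then $\varphi_k\le\varphi_l$ and $\Delta\ge s/\varphi_k$. If $s>0$ and $\tau>0$, then (2) gives
$$\Delta\ge\frac{p-qy_k/y_l}{\varphi_k}=\frac{s}{\varphi_k}\cdot\frac{y_l-\tau q}{y_l}.$$
Now $\kappa_l-\tau u^-=\min(\kappa_k,\kappa_l)$. Therefore $y_l-\tau q=\int\min(\kappa_k,\kappa_l)\,dm$, which is positive and at least $(a/b)y_l$.

So whenever $s>0$, the quantity $\Delta$ is positive and at least $(a/b)s/\|\varphi\|_\infty$. Averaging proves the lemma. ∎

**Proof of Theorem 1, (a)⇒(b).** Fix a population, and let $K_i$ be a vertex of $\mathcal P$ maximizing $z\mapsto z\cdot\alpha$. The tangent cone of a polyhedron at a vertex is generated by the edges at that vertex. The unbounded edges of $\mathcal P$ have directions $-e_l$.

For each $k\in J$, the vector $K_i-K_k$ is thus a nonnegative combination of vectors $w$ of two kinds: $w=K_i-K_j$ with $j$ adjacent to $i$, and $w=e_l$. Each has $w\cdot\alpha\ge0$. For each, $w\cdot m$ has the same sign as $w\cdot\alpha$, and
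$$w\cdot m\le(b/a)\|\varphi\|_\infty\,w\cdot\alpha .$$
This is Lemma 3 for the first kind, and follows from $m_l=\alpha_l\varphi_l$ for the second.

Summing, $y_i-y_k$ is nonnegative and vanishes exactly when $d_i-d_k$ does. This proves (b). By (2) we also have $\|\varphi\|_\infty\le(b/a)\varphi_i$, so
$$1-\frac{\varphi_k}{\varphi_i}\le\frac{y_i-y_k}{\varphi_i}\le(b/a)^2(d_i-d_k). \tag{3}$$
∎

The implication (b)⇒(c) holds because the expected degree is a local score.

**Proof of Theorem 3(i).** For rewards in $[0,1]$, the expected total reward of Exp3 is at most $\sqrt{2NT\log N}$ below that of any fixed action (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). For a seed of type $k$, the mean of $X_t$ tends to $1-e^{-d_k}$.

Let $i$ be most influential in every round. By (b), it has the largest expected degree in $J$ in every round. The bound follows by combining (3) with
$$d_i-d_k\le e^{d_{\max}}\big(e^{-d_k}-e^{-d_i}\big).$$
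∎

## 7. Proofs of Theorems 1 and 3: models that are not flat

In this section and in Section 8.1, fix an adjacent pair $(i,j)$ that is not flat. Put
$$u=K_i-K_j,\qquad H=\{m\in(0,\infty)^S:u\cdot m=0\}.$$
By Lemma 2, $\Psi(H)$ is the set of supercritical populations at which $i$ and $j$ are equally influential.

Choose $m^0$ whose maximizing face on $\mathcal P$ is the edge $[K_i,K_j]$. This face is bounded, so $m^0$ is strictly positive and lies in $H$. Set $\alpha^0=\Psi(m^0)$.

Let $W$ be an open ball around $m^0$ with closure in $(0,\infty)^S$. Take it so small that $\Psi(W)\subset\mathcal N$, and that rows indexed by $J$ and lying off the edge are uniformly suboptimal for $z\mapsto z\cdot m$, $m\in W$.

If $m\in W$ and $u\cdot m>0$, then $i$ is the unique most influential type in $J$ at $\Psi(m)$. If $u\cdot m<0$, the same holds for $j$. In either case every other type in $J$ incurs relative regret at least $c|u\cdot m|$. Here and below, $c$ and $C$ are positive constants that depend only on $K$, $J$ and $W$.

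### 7.1 The set of ties

**Lemma 4.** *Let $O$ be a nonempty relatively open subset of $H$.*

*(i) There is $v\in O$ with $u\cdot\Psi(v)\ne0$.*

*(ii) The set $\{\lambda\Psi(v):1<\lambda<2,\ v\in O\}$ has nonempty interior in $\mathbb R^S$.*

*Proof.* (i) Suppose not. Fix $v\in O$ and put $y=Kv$. The analytic function $s\mapsto u\cdot\Psi(sv)/s$ vanishes near $s=1$, and hence for all $s>0$. Subtracting $u\cdot v=0$ gives
$$\sum_k\frac{u_kv_k}{e^{sy_k}-1}=0\qquad(s>0).$$
Partition the support $U$ of $u$ according to the value of $y_k$. Every part $I$ satisfies $\sum_{k\in I}u_kv_k=0$. Otherwise, among the parts with nonzero sum, the one with the smallest value of $y_k$ would dominate as $s\to\infty$.

For a nonempty proper subset $I$ of $U$, the linear form $\sum_{k\in I}u_kv_k$ is not a multiple of $u\cdot v$. Its zero set is therefore closed and nowhere dense in $H$. Removing these finitely many sets leaves a nonempty relatively open subset of $O$ on which $Kv$ is constant over $U$.

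For $k,l\in U$, the vector $K_k-K_l$ is thus orthogonal to the hyperplane $u^\perp$, so it is a multiple of $u$. The pair is then flat, a contradiction.

(ii) It suffices to find a point where $(\lambda,v)\mapsto\lambda\Psi(v)$ has a nonsingular derivative. Suppose there is none. By Lemma 2, $\Psi(O)$ is a smooth hypersurface, and the radial vector field must then be tangent to it everywhere. The flow of this field locally preserves the hypersurface.

For $\alpha\in\Psi(O)$ we therefore have $u\cdot m(\lambda\alpha)=0$ for $\lambda$ near $1$. By analyticity this holds for all $\lambda\ge1$. As $\lambda\to\infty$ all survival probabilities tend to one, so $m(\lambda\alpha)/\lambda\to\alpha$. Hence $u\cdot\alpha=0$ on $\Psi(O)$, contradicting (i). ∎

For $v\in H$ and $y=Kv$, consider the curve
$$\gamma(s)=\frac{sv}{e^{sy}-1}. \tag{4}$$
It is analytic on the whole real line, including at $s=0$. For $s>0$ we have $\gamma(-s)=\Psi(sv)$. Thus $\gamma$ runs along the set of ties, crosses the phase transition at $s=0$, and tends to the origin as $s\to+\infty$.

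**Lemma 5.** *Let $O$ be a nonempty relatively open subset of $H$. An entire function $G$ that vanishes on $\Psi(O)$ is identically zero.*

*Proof.* Fix $v\in O$. The function $G\circ\gamma$ vanishes near $-1$, and hence on all of $\mathbb R$. Write $G=\sum_{p\ge0}G_p$, with $G_p$ a homogeneous polynomial of degree $p$. For $s>0$ write
$$\gamma(s)=s\beta(s),\qquad\beta_k(s)=v_k\sum_{q\ge1}e^{-qsy_k}.$$

Each $G_p(\beta(s))$ is an absolutely convergent series $\sum_\omega g_{p,\omega}e^{-\omega s}$. Here $\omega$ ranges over the nonnegative integer combinations of the $y_k$, a set with finitely many points in each bounded interval. Moreover, $g_{p,\omega}=0$ when $\omega<p\min_ky_k$. Consequently $P_\omega(s)=\sum_pg_{p,\omega}s^p$ is a polynomial.

Since $\gamma(s)=O(se^{-s\min_ky_k})$, Taylor's formula at the origin gives, for every fixed $M$,
$$0=G(\gamma(s))=\sum_{\omega\le M}P_\omega(s)e^{-\omega s}+o(e^{-Ms})\qquad(s\to\infty).$$
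If some $P_\omega$ were nonzero, taking $M$ to be the least such $\omega$ would give a nonzero polynomial tending to zero. So every $g_{p,\omega}$ vanishes.

It follows that $G_p(\gamma(s))=s^pG_p(\beta(s))=0$ for $s>0$, and by analyticity also for $s=-1$. Thus every $G_p$ vanishes on $\Psi(O)$, and $G$ vanishes on the cone over $\Psi(O)$. This cone has interior by Lemma 4(ii), so $G\equiv0$. ∎

From now on, $O$ is the intersection of $H$ with the ball around $m^0$ whose radius is half that of $W$.

**Proof of Theorem 1, (c)⇒(a).** Suppose that the model is not flat and that $F$ is a score as in (c). By Lemma 1, $G=F_i-F_j$ is entire. On $W$, the function $G\circ\Psi$ is positive where $u\cdot m>0$ and negative where $u\cdot m<0$. So $G$ is nonzero and vanishes on $\Psi(O)$, contradicting Lemma 5. ∎

### 7.2 Indistinguishable environments

Let $p(\alpha)$ be the finite vector of limiting probabilities of all feedback outcomes, for all seed types in $J$. In the probe model it lists these probabilities for each of the finitely many deterministic probing strategies. For $\delta\ge0$ let
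$$W_\pm(\delta)=\{m\in W:\pm u\cdot m>\delta\}.$$

**Lemma 6.** *If both sets $W_\pm(\delta)$ are nonempty, at least one of the following holds.*

*(A) There is an affine function $\ell$ such that $\ell\circ p\circ\Psi$ is nonnegative on $W_+(\delta)$, nonpositive on $W_-(\delta)$, and not identically zero.*

*(B) There is $\delta'>\delta$ such that, for every $T$, every learner has $R_T\ge c\delta'T$ on some consistent sequence in $\mathcal N$.*

*Proof.* Consider the convex hulls of the two sets $p(\Psi(W_\pm(\delta)))$. Disjoint nonempty convex sets in finite dimension can be separated by a hyperplane that does not contain both of them. So if the hulls are disjoint, (A) holds.

Otherwise there are finitely supported probability measures $\nu_\pm$ on $W_\pm(\delta)$ under which $p\circ\Psi$ has the same mean. Let $\delta'$ be the minimum of $|u\cdot m|$ over their supports. Define two environments by $\alpha_t=\Psi(m_t)$, with the $m_t$ drawn independently from $\nu_+$ or from $\nu_-$. Every sequence obtained in this way is consistent.

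For every seed and probing strategy, the one-round feedback laws of the two environments have the same limit. For fixed $T$, the total variation distance between the laws of the two histories therefore tends to zero as $n\to\infty$.

In the first environment, each selection of a type other than $i$ costs at least $c\delta'-o(1)$. In the second, each selection of type $i$ costs this much. The two expected regrets thus sum to at least $c\delta'T-o(1)$. There are finitely many possible sequences, so one of them has $R_T\ge c\delta'T/2$. ∎

**Proof of Theorem 3(ii).** For a bounded observation, the coordinates of $p$ are local scores. Apply Lemma 6 with $\delta=0$. In case (A), $\ell\circ p$ is a nonzero entire function, and it vanishes on $\Psi(O)$ by continuity. Lemma 5 rules this out, so (B) holds. ∎

**Proof of Proposition 1.** By Lemma 4(i), after exchanging $i$ and $j$ if necessary, some $v\in O$ has $u\cdot\Psi(v)<0$. Moving $v$ slightly into $W_+(0)$ gives an open set of populations on which $i$ is uniquely most influential and $d_i<d_j$.

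Choose $\alpha$ in this set with $\sum_k\alpha_kd_k^2\ne\sum_k\alpha_kd_k$, and let $K'=dd^{\mathsf T}/(\alpha\cdot d)$. Then $\alpha$ is not critical for $K'$, and $K'\alpha=d$. In both models the degree of a seed of type $k$ converges to $\mathrm{Poisson}(d_k)$. Type $i$ is the only optimal type under $K$, and is strictly worse than $j$ under $K'$. As in Lemma 6, the two regrets sum to at least a constant times $T$. ∎

## 8. Proof of Theorem 4

### 8.1 Lower bound

We need a quantitative form of Lemma 5. Write $\|G\|_r=\sup\{|G(z)|:\max_k|z_k|\le r\}$.

**Lemma 7.** *There are constants $r_0$ and $C$ such that the following holds for every integer $D\ge C$. If $G$ is entire, $\|G\|_{r_0}\le1$, and $|G|\le\exp(-D^C)$ on $\Psi(O)$, then $\|G\|_1<e^{-D}$.*

The idea is that the denominator in (4) is almost periodic in the imaginary direction. Shifting $s$ by an almost period nearly rescales $\gamma(s)$, which carries a bound on $\Psi(O)$ to the cone over it.

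We use two standard facts (see Ransford, 1995). Let $f$ be holomorphic with $|f|\le1$ on a plane domain, let $\operatorname{dist}(x)$ be the distance from $x$ to the boundary, and let $B_x$ be the disc of radius $\operatorname{dist}(x)/4$ around $x$. Let $\varepsilon\le1$.

- If $|f|\le\varepsilon$ on a segment centered at $x$ of length at least $c\operatorname{dist}(x)$, then $|f|\le\varepsilon^{c'}$ on $B_x$, where $c'>0$ depends only on $c$. This follows from the two-constants theorem.
- If $|f|\le\varepsilon$ on $B_x$ and $|x'-x|\le\operatorname{dist}(x)/8$, then $|f|\le\varepsilon^{1/2}$ on $B_{x'}$. This follows from the three-circles theorem with radii in the ratio $1/9:1/4:1$. We call the move from $x$ to $x'$ a *step*.

*Proof of Lemma 7.* Choose a nonempty relatively open $O_1\subset O$ such that $sO_1\subset O$ whenever $|s-1|\le c$. By Lemma 4(ii), the set $\{\lambda\Psi(v):1<\lambda<2,\ v\in O_1\}$ contains a closed cube $Z$. Let $0<y_-\le y_+$ bound the coordinates of $Kv$ on $O$. Put
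$$Q=D^3,\qquad R=Q^{S+1},\qquad\sigma=2(S+2)(\log Q)/y_- ,$$
and define the domains
$$\Omega_0=\{\operatorname{Re}s>-3,\ |\operatorname{Im}s|<1/y_+\}\cup\{|\operatorname{Im}s|<\operatorname{Re}s\},$$
$$\Omega=\Omega_0\cup\{\operatorname{Re}s>\sigma/2,\ |\operatorname{Im}s|<3R\}.$$

The function $s/(e^{s\xi}-1)$ is holomorphic and bounded on $\Omega_0$, uniformly for $\xi\in[y_-/2,2y_+]$. For $\xi\in[y_-,y_+]$ it is bounded on $\Omega$, uniformly in $Q$, because $e^{\sigma y_-/2}=QR$. We take $r_0$ large enough that the curves used below lie in the polydisc of radius $r_0$. Throughout, $D$ is sufficiently large.

Fix $v\in O_1$ and $\lambda\in(1,2)$, and put $y=Kv$.

*Step 1: imaginary shifts.* By Dirichlet's theorem there is an integer $1\le q\le Q^S$ with $qy\equiv\theta\pmod{2\pi}$ and $\max_k|\theta_k|\le2\pi/Q$.

The function $f=G\circ\gamma$ has modulus at most one on $\Omega$, and at most $\varepsilon=\exp(-D^C)$ on $[-1-c,-1+c]$. Let $s\in[\sigma,2\sigma]$ and $w\in\{1,\dots,Q\}$. Follow the polygonal path through
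$$-1,\qquad R,\qquad R+\mathrm iwq,\qquad s+\mathrm iwq .$$
At a point $x$ of its three pieces, the distance to $\partial\Omega$ is at least $c(1+|x|)$, $R/2$ and $\operatorname{Re}x/2$, respectively. The path therefore takes $O(\log Q)$ steps. For a constant $C'$ independent of $C$, this gives
$$|f(s+\mathrm iwq)|\le\varepsilon^{Q^{-C'}}\le e^{-5Q}, \tag{5}$$
where the last inequality holds once $C$ is large enough.

*Step 2: interpolation.* For fixed $s\in[\sigma,2\sigma]$ and complex $w$, let
$$\chi(w)=G\Big(\frac{(s+\mathrm iwq)\,v}{e^{sy+\mathrm iw\theta}-1}\Big).$$
On $|w|\le10Q$, the numerators are $O(R)$ and the denominators have modulus at least $(QR)^2e^{-20\pi}-1$. So $\chi$ is holomorphic there, and $|\chi|\le1$. For $w=1,\dots,Q$ we have $\chi(w)=f(s+\mathrm iwq)$.

Interpolate $\chi$ at these $Q$ integers, and use Hermite's remainder formula on the circle of radius $10Q$. For $|w|\le Q$, (5) gives
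$$|\chi(w)|\le e^{-5Q}\frac{(4Q)^{Q-1}}{(Q-1)!}+\frac{10}{9}\Big(\frac29\Big)^Q\le2e^{-Q}.$$
Choose $w$ with $\mathrm iwq=(\lambda-1)s$, so that $|w|\le2\sigma\le Q$. Put $y'=y+(\lambda-1)\theta/q$, which does not depend on $s$. We have shown that
$$\tilde f(s)=G\Big(\frac{\lambda sv}{e^{sy'}-1}\Big)$$
satisfies $|\tilde f|\le2e^{-Q}$ on $[\sigma,2\sigma]$.

*Step 3: return to the supercritical side.* The function $\tilde f$ is holomorphic and bounded by one on $\Omega_0$. The real segment from $3\sigma/2$ to $-1$ takes $O(\log\sigma)$ steps. Hence
$$|\tilde f(-1)|\le(2e^{-Q})^{\sigma^{-C'}}\le e^{-\sqrt Q}.$$
The argument of $G$ at $s=-1$ is the real point $\lambda v/(1-e^{-y'})$, which is within $O(1/Q)$ of $\lambda\Psi(v)$. All constants are uniform in $v$ and $\lambda$. Therefore $|G|\le e^{-\sqrt Q}$ on an $O(1/Q)$-dense subset of $Z$.

*Step 4: polynomial approximation.* Let $r_1\ge1$ bound the coordinates on $Z$, and let $P$ be the Taylor polynomial of $G$ of total degree $D$. If $r_0\ge2r_1$, Cauchy's estimates give $\|G-P\|_{r_1}\le2(r_1/r_0)^D$.

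Markov's inequality bounds the gradient of $P$ on $Z$ by $O(D^2)\sup_Z|P|$. Since $Q=D^3$, $\sup_Z|P|$ is at most twice the supremum over the dense subset. Bernstein's growth inequality, applied in each variable, gives $\|P\|_1\le C_1^D\sup_Z|P|$, where $C_1\ge1$ depends only on $Z$. Taking $r_0\ge e^2C_1r_1$, we obtain
$$\|G\|_1\le2C_1^De^{-D^{3/2}}+6e^{-2D}<e^{-D}.$$
∎

**Proof of Theorem 4(i).** Enlarge $r_0$ so that $\Psi(W)$ lies in the polydisc of radius $r_0/2$. Let $\mathcal E_L$ be the space of functions
$$G(z)=\sum_{\nu\in\mathbb Z_{\ge0}^S,\ \sum_k\nu_k\le L}P_\nu(z)\,e^{-\nu\cdot Kz},\qquad\deg P_\nu\le(S+1)L .$$

The limiting probability of a transcript of $L$ probes is a product over at most $L$ probed nodes. Suppose a node of type $k$ has revealed children of types $l_1,\dots,l_q$. It contributes $\prod_{e\le q}(K_{kl_e}\alpha_{l_e}/d_k)$, multiplied by either $\mathbb P[\mathrm{Poisson}(d_k)=q]$ or $\mathbb P[\mathrm{Poisson}(d_k)\ge q]$. At most $L$ children are revealed in total. Hence $(\ell\circ p)\prod_kd_k^L\in\mathcal E_L$ for every affine $\ell$.

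We next bound the growth of $G\in\mathcal E_L$. For $z$ in the unit polydisc, $f(t)=G(tz)$ solves a monic linear differential equation with constant coefficients. Its order is $M=(L+1)^S((S+1)L+1)$, and its characteristic roots have modulus at most $\Lambda=1+LSb$.

Put $B=2M\Lambda$. Cauchy's estimates give $|f^{(q)}(0)|\le q!\,\|G\|_1\le B^q\|G\|_1$ for $q<M$. For $q\ge M$, the differential equation gives
$$|f^{(q)}(0)|\le\sum_{e=1}^M(M\Lambda)^e\,|f^{(q-e)}(0)| ,$$
so the bound $B^q\|G\|_1$ holds for all $q$ by induction. Summing the Taylor series yields
$$\|G\|_{r_0}\le e^{Br_0}\|G\|_1 . \tag{6}$$

Suppose that alternative (A) of Lemma 6 holds for a sufficiently small $\delta>0$. Let $G$ be the positive multiple of $(\ell\circ p)\prod_kd_k^L$ with $\|G\|_{r_0}=1$. For each $v\in O$, the function $G\circ\Psi$ has a zero on the segment joining the points $v\pm2\delta u/\|u\|_2^2$. Cauchy's estimates bound its gradient on $W$ by a constant. So $|G|\le C\delta$ on $\Psi(O)$.

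On the other hand, (6) gives $\|G\|_1\ge e^{-D}$ for $D=\lceil Br_0+C\rceil$. Lemma 7 then forces $C\delta>\exp(-D^C)$. Since $D$ is bounded by a polynomial in $L$, alternative (A) fails for $\delta=\exp(-L^{C''})$ when $C''$ is large enough. Alternative (B) proves the claim. ∎

### 8.2 Upper bound

**Proof of Theorem 4(ii).** Fix a round, let $\rho=\varphi$ be the vector of survival probabilities, and put $z=(1+\rho_0^2/4)^{1/2}$. Let $|\mathcal T|$ be the total progeny. The vector with coordinates $\mathbb E_k[z^{|\mathcal T|};|\mathcal T|<\infty]$ is the increasing limit of the iterates, started at zero, of the monotone map
$$x\mapsto z\exp\big(K(\alpha(x-\mathbf 1))\big).$$
This map sends $1-\rho/2$ to $z\sqrt{1-\rho}\le1-\rho/2$. The limit is therefore at most one, and
$$\mathbb P_k[h<|\mathcal T|<\infty]\le z^{-h}\le1/T .$$
So the limiting mean of $X_t$ for type $k$ lies in $[\rho_k,\rho_k+1/T]$. The Exp3 bound shows that the expected cumulative gap in survival probability is at most $\sqrt{2NT\log N}+1$. Dividing by $\rho_0$ completes the proof. ∎

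## 9. Proofs of Theorem 2 and Corollary 1

In this section the kernel is symmetric and has distinct rows. For an incomparable pair $i,j$ with $u=\kappa_i-\kappa_j$, define its *line* as
$$\mathcal L(i,j)=\{k:\kappa_k\in\kappa_j+\mathbb Ru\}.$$
Any two members of a line are incomparable.

**Lemma 8.** *Let $(i,j)$ be incomparable and flat, with line $\mathcal L$. Then the support $U$ of $u$ is contained in $\mathcal L$, so rows indexed by $\mathcal L$ agree outside $\mathcal L$. Moreover, $u$ is injective on $\mathcal L$, and there are constants $c$ and $t\ne0$ such that*
$$\kappa(k,l)=c+t\,u(k)u(l)\qquad(k,l\in\mathcal L).$$

*Proof.* By flatness, all rows indexed by $U$ differ by multiples of $u$, so they agree outside $U$. If neither $i$ nor $j$ were in $U$, then $u(k)=\kappa_k(i)-\kappa_k(j)$ would be constant on $U$. This is impossible, since $u$ takes both signs. Hence $U\subset\mathcal L$.

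For $k\in\mathcal L$ write $\kappa_k=\kappa_j+t_ku$. Then
$$u(k)=\kappa_k(i)-\kappa_k(j)=u(j)+t_k\big(u(i)-u(j)\big).$$
Since $u$ is not constant on $\mathcal L$, we have $u(i)\ne u(j)$. Distinct rows have distinct $t_k$, so $u$ is injective on $\mathcal L$.

With $t=1/(u(i)-u(j))$, the row $\kappa_k-tu(k)u$ is the same for all $k\in\mathcal L$. By symmetry it is constant on $\mathcal L$. ∎

Call $i$ and $j$ *twins* if their rows agree outside $\{i,j\}$. This relation is transitive. Indeed, let $i,j,k$ be distinct, with $i,j$ twins and $j,k$ twins. The rows of $i$ and $k$ agree outside $\{i,j,k\}$, and $\kappa(i,j)=\kappa(i,k)=\kappa(j,k)$. The same identities show that $\kappa$ is constant off the diagonal on any set of mutual twins.

**Proof of Theorem 2.**

*(b)⇒(a).* This is Lemma 3.

*(a)⇒(b).* Suppose that $(i,j)$ is not flat, as witnessed by $k$ and $l$. Put $\tau=(\kappa_k-\kappa_l)(k)/u(k)$, and choose $x$ with $(\kappa_k-\kappa_l)(x)\ne\tau u(x)$. Restrict $\kappa$ to $\{i,j,k,l,x\}$ and take $J=\{i,j\}$. The restricted pair is not flat. It is incomparable, and therefore adjacent. By Theorem 1, statement (a) fails for a population supported on these types. This also proves the last assertion of the theorem.

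*(c)⇒(b).* Pairs from different classes are comparable. In a class of the first kind, $\kappa_i-\kappa_j$ is supported on $\{i,j\}$. In a class $B$ of the second kind, all differences of rows are multiples of $w\mathbf 1_B$. In each case the pair is flat.

*(b)⇒(c).* Join two types if their rows are incomparable, and take the connected components as classes. Rows from different classes are then comparable. Singleton classes have the required form. By Lemma 8, so does any class that is a single line.

Let $B$ be any other class, and let $\mathcal L\subset B$ be a line with direction $u$ and support $U$. We claim that $|\mathcal L|=2$. Since $B$ is connected and $\mathcal L\ne B$, some $i\in\mathcal L$ is incomparable with some $k\notin\mathcal L$. The line $\mathcal L'=\mathcal L(i,k)$ meets $\mathcal L$ only in $i$. For $l\in\mathcal L\setminus\{i\}$, Lemma 8 applied to both lines gives
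$$c+t\,u(i)u(l)=\kappa(i,l)=\kappa(k,l)=\kappa(k,i).$$

Suppose that $|\mathcal L|\ge3$. Injectivity of $u$ forces $u(i)=0$, so $U$ is disjoint from $\mathcal L'$. Fix $l\in\mathcal L\setminus\{i\}$. For some $\lambda\ne0$,
$$u'=\kappa_l-\kappa_k=\lambda u+(\kappa_i-\kappa_k).$$
The two summands are nonzero and have disjoint supports. So $u'$ is not a multiple of $u$, and there are $p,q\in U$ with $u'(p)>0>u'(q)$. Flatness of $(l,k)$ makes $\kappa_p-\kappa_q$ a multiple of $u'$. But it is a nonzero multiple of $u$, a contradiction. This proves the claim.

Every incomparable pair in $B$ is thus a pair of twins. By connectedness and transitivity, all members of $B$ are twins. Hence their rows agree outside $B$, and $B$ is a class of the first kind. ∎

**Proof of Corollary 1.** The vertices and bounded edges of $\mathcal P$ form a connected graph. Indeed, each vertex is the unique maximizer of a strictly positive linear functional. From any other vertex some edge increases this functional, and such an edge is bounded. Note also that adjacent rows are incomparable.

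(i) Sufficiency was noted after the corollary. For necessity, each row $K_k$ is a vertex of $\mathcal P$, since it uniquely maximizes $z\mapsto z\cdot m$ for positive $m$ close to $e_k$. No three vertices are collinear. By Lemma 8, adjacent types in a flat model are therefore twins. By connectedness all types are twins, so the off-diagonal entries are equal.

(ii) Every difference of two rows has full support. If an adjacent pair were flat, all rows of $K$ would lie on one affine line, and $K$ would have rank at most two. So the model is flat exactly when it has no adjacent pair. By connectedness, this means that $\mathcal P$ has a single vertex, which then dominates every row indexed by $J$. ∎
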